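# Ground State Energy of a Weakly Anharmonic Spherical Spin Glass and the Crossover from the Tracy–Widom Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum of a random quadratic form on a sphere in $N$ dimensions obeys the Tracy–Widom law. We determine what becomes of this law when an independent Gaussian mixed $p$-spin landscape of relative variance $\epsilon=O(N^{-1/3})$ is added. The matrix of the form is GOE, or real Wigner with i.i.d. entries having exponential tails. The Tracy–Widom law survives for $\epsilon\ll N^{-1/3}$. For $\epsilon N^{1/3}\to\kappa<\infty$ the rescaled ground state energy converges in law to the value of a renormalized minimization problem built on the Airy point process. The proof rests on a dimension-free bound for the mean number of local minima. We find the low-energy tail of the limit to second order, which shows that it is not of Tracy–Widom type for any $p$-spin perturbation with $p\ge3$ and $\kappa>0$. For the cubic perturbation its variance tends to zero as $\kappa\to\infty$.

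---

Random functions of many variables serve as energy landscapes in the theory of glasses, in optimization and in statistical inference. Two basic questions about such a function are how many local minima it has and how deep the lowest one lies. The first can be answered on average. If $\mathcal M$ is the set of local minima of a smooth Gaussian function $\mathcal H$ with nondegenerate gradient, the Kac–Rice formula [1] gives
$$
\mathbb E\sum_{u\in\mathcal M}F(u)=\int F(u)\,\mathbb E\big[\det(\operatorname{Hess}\mathcal H)\,\mathbf 1_{\operatorname{Hess}\mathcal H>0}\,\delta(\operatorname{grad}\mathcal H)\big]\,du. \tag{1}
$$
For isotropic landscapes the right side reduces to the Gaussian Orthogonal Ensemble (GOE) [2,3]. Fyodorov and Nadal [4] found in this way that the mean number of minima stays of order one in a window of width $N^{-1/3}$ around a glass transition. In integral form [5], its limiting shape is
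$$
\mathcal N(s)=2e^{-s^3/3}\psi(s),\qquad \psi(s)=\int e^{sx}\,dF_1(x), \tag{2}
$$
where $F_1$ is the Tracy–Widom distribution [6]. They suggested that such methods might also bear on the second question, the fluctuations of the ground state. This Letter carries out that suggestion for a spherical model with the same critical window.

Fix a polynomial $\xi(q)=\sum_{p\ge1}c_pq^p$ of degree at least two, with $c_p\ge0$, and write
$$v=\xi(1),\qquad h=\xi'(1),\qquad t=\xi''(1).$$
With independent standard Gaussian couplings $J$, define on finitely supported sequences
$$
V(u)=\sum_p\sqrt{c_p}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}u_{i_1}\cdots u_{i_p},\qquad \mathbb E\,V(u)V(u')=\xi(u\cdot u').
$$
The model is
$$
\mathcal H(x)=\tfrac12\,x\cdot Wx+\sqrt{\epsilon N}\;V(x/\sqrt N),\qquad x\in\mathbb R^N,\quad |x|^2=N. \tag{3}
$$
The real symmetric matrix $W$ is independent of $V$. Throughout, it is either GOE with $\mathbb EW_{ij}^2=(1+\delta_{ij})/N$, or a Wigner matrix whose entries $\sqrt NW_{ij}$, $i\le j$, are i.i.d. with a fixed law of mean zero, variance one and exponential tails.

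Limit laws for the ground state of spherical models are known in several separate cases. At $\epsilon=0$ the law is $F_1$, on the scale $N^{1/3}$. The pure $p$-spin model with $p\ge3$ has Gumbel fluctuations of order one [7], and even mixtures in a fixed external field have Gaussian fluctuations of order $N^{1/2}$ [8]. The closest work concerns a *linear* $V$. Fyodorov and Le Doussal [9] predicted a crossover at $\epsilon\sim N^{-1/3}$ for that case, and it was established by Kivimae and by Landon and Sosoe [10]; see also [11]. There the minimization reduces to a scalar equation for a Lagrange multiplier.

No such reduction is available when $V$ has terms of degree three or more. For $\xi=q^p$ with $p\ge3$, replica symmetry is broken at every fixed $\epsilon>0$, and fully broken for $p\ge4$ and small $\epsilon$ [8]. Nor is the perturbation small in the window. Its supremum is of order $N^{5/6}$, far above the fluctuations to be computed.

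Our goal is to construct the limit law for every $\xi$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $W$ and put $a_i^N=N^{2/3}(\lambda_i+2)$. Any fixed number of the first $a_i^N$ converge jointly in law to the Airy$_1$ points $a_1<a_2<\cdots$ [12]. With this orientation $-a_1$ has law $F_1$, and $a_i\sim(3\pi i/2)^{2/3}$ almost surely [13]. Define
$$
X_N=-2N^{-1/3}\Big(\min\mathcal H+N\sqrt{1+\epsilon h}\Big),\qquad
M_n(a)=\min_{u\in\mathbb R^n,\,|u|=1}\Big[\tfrac12\sum_{i\le n}a_iu_i^2+\sqrt\kappa\,V(u)\Big].
$$

**Theorem 1.** *Let $\epsilon N^{1/3}\to\kappa\in[0,\infty)$. Then $X_N$ converges in law to*
$$
X=\frac{\kappa^2h^2}{4}-\lim_{\Lambda\to\infty}\lim_{n\to\infty}\Big[2M_n(a)+\kappa h\Big(\sum_{i\le n}\frac{a_i}{a_i^2+\Lambda^2}+\sqrt{\Lambda/2}\Big)\Big], \tag{4}
$$
*where $a$ is the Airy$_1$ process, independent of $V$, and both limits exist in probability. For $\kappa=0$ the law of $X$ is $F_1$. Jointly with $X_N$, the moduli of the coordinates of the normalized ground state in the eigenbasis of $W$ converge in law in $\ell^2$ to a unit vector.*

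The sum in (4) diverges like $n^{1/3}$. The theorem thus says that a random polynomial, unbounded below on the unit sphere of $\ell^2$, has a finite minimum after one explicit subtraction. The reason is that at every local minimum the numbers $a_iu_i$ with large $i$ behave like independent Gaussians of variance $h$. The following estimate makes this precise for deterministic spectra.

**Theorem 2.** *There are $\delta,c>0$, depending only on $\xi$, with the following property. Let $n\ge3$, $L\ge1$, and $A=\operatorname{diag}(a_1,\dots,a_n)$ with*
$$
0=a_1\le\dots\le a_n,\qquad \sum_i(a_i+L)^{-2}\le\delta. \tag{5}
$$
*Let $\mathcal M$ be the set of local minima of $\frac12u\cdot Au+V(u)$ on the unit sphere. If $\max_i|k_i|\le c$, then*
$$
\mathbb E\sum_{u\in\mathcal M}\exp\Big(\sum_ik_i(a_i^2u_i^2-h)\Big)\le C\exp\Big(C\sum_ik_i^2\Big), \tag{6}
$$
*where $C$ depends only on $\xi$ and $L$.*

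At $k=0$ this bounds the mean number of minima uniformly in the dimension. The same negative second moment of the spectrum governs the exponential growth rate in an anisotropic well [14]. Passing from a bounded mean count to properties of the ground state is an idea used before in the topologically trivial phase [15].

We begin with two lemmas. Let $G$ denote a GOE matrix with $\mathbb EG_{ij}^2=1+\delta_{ij}$. The first lemma follows from a known duality for characteristic polynomials [16], which we rederive.

**Lemma 1.** *Let $Y$ be real symmetric, $x\in\mathbb R$, $\eta>0$, and $D=\det(Y+x+\sqrt t\,G)$.*

*(a) If $t\operatorname{tr}(Y^2+\eta^2)^{-1}\le\frac12$, then $(\mathbb ED^2)^{1/2}\le3e^{x^2/2t}|\det(Y+\mathrm i\eta)|$.*

*(b) If $t\operatorname{tr}Y^{-2}$ is below a small absolute constant and $x=t\operatorname{tr}Y^{-1}$, then $D$ has the sign of $\det Y$ with probability at least $\frac12$.*

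*Proof.* Let $\mathcal L$ be the generator of $Y\mapsto Y+\sqrt t\,G$. Put $f=\det(Y+x_1)\det(Y+x_2)$ and $R_j=(Y+x_j)^{-1}$. For symmetric $R$ we have $\mathbb E(\operatorname{tr}RG)^2=2\operatorname{tr}R^2$ and $\mathbb E\operatorname{tr}RGRG=(\operatorname{tr}R)^2+\operatorname{tr}R^2$. Hence
$$
\mathcal Lf=\Big(2\operatorname{tr}R_1R_2-\tfrac12\sum_j\big[(\operatorname{tr}R_j)^2-\operatorname{tr}R_j^2\big]\Big)f
=-\Big(\frac{\partial_1^2+\partial_2^2}{2}+2\,\frac{\partial_1-\partial_2}{x_1-x_2}\Big)f .
$$
The last bracket is half the Laplacian on $\mathbb R\times\mathbb R^5$, with coordinate $(x_1+x_2)/\sqrt2$ and radius $|x_1-x_2|/\sqrt2$. Likewise $\mathcal L=-\frac12\partial_x^2$ on $\det(Y+x)$.

These functions are polynomials, so the identities can be exponentiated, and backward heat flow is averaging over an imaginary Gaussian shift. Let $\gamma$ be a standard Gaussian, $\chi$ the norm of an independent standard Gaussian vector in $\mathbb R^5$, and $\theta_\pm=\sqrt{t/2}\,(\gamma\pm\chi)$. After a shift of the $\gamma$ contour,
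$$
\mathbb ED=\mathbb E\,\Psi(\sqrt t\gamma),\qquad \mathbb ED^2=\mathbb E\,\Psi(\theta_+)\Psi(\theta_-),\qquad \Psi(\theta)=e^{x^2/2t-\mathrm ix\theta/t}\det(Y+\mathrm i\theta).
$$

For (a), set $s=\operatorname{tr}(Y^2+\eta^2)^{-1}$. Then $|\det(Y+\mathrm i\theta)|\le|\det(Y+\mathrm i\eta)|e^{s\theta^2/2}$, and $\mathbb Ee^{s(\theta_+^2+\theta_-^2)/2}=(1-ts)^{-3}\le8$.

For (b), set $s=\operatorname{tr}Y^{-2}$. Since $|\log(1+\mathrm iy)-\mathrm iy|\le y^2/2$ for real $y$, we have $\Psi(\theta)=\Psi(0)e^{r}$ with $|r|\le s\theta^2/2$. The first two moments of $D/\Psi(0)$ are therefore within $(1-ts)^{-3}-1$ of one. Chebyshev's inequality finishes the proof. ∎

**Lemma 2.** *If $n\ge3$, $Q_i>0$ and $h\sum_iQ_i^{-1}\le\frac12$, then*
$$
(2\pi h)^{-n/2}\int_{|u|=1}e^{-\sum_iQ_iu_i^2/2h}\,du\le2\prod_iQ_i^{-1/2}.
$$

*Proof.* Put $w_i=h/Q_i$. The left side equals $2g(1)\prod_iQ_i^{-1/2}$, where $g$ is the density of $\sum_iw_i\gamma_i^2$ for independent standard Gaussians $\gamma_i$. Laplace inversion gives
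$$g(1)=\frac1{2\pi\mathrm i}\int e^z\prod_i(1+2w_iz)^{-1/2}dz.$$
Rotate the contour onto the rays $\arg z=\pm3\pi/4$. For $s\ge0$ we have $1-\sqrt2s+s^2\ge(1+\sqrt2s+s^2)^{-1}\ge e^{-\sqrt2s}$. The integrand thus has modulus at most $e^{-(1-\sum_iw_i)|z|/\sqrt2}$, and $g(1)\le2\sqrt2/\pi<1$. ∎

*Proof of Theorem 2.* We first choose a small $\alpha\in(0,1/40]$ depending on $h,t$, and then choose $\delta,c$ small depending on $h,t,\alpha$. Constants $C_\alpha$ depend only on $h,t,\alpha$. Constants $C$ may also depend on $L$.

At a stationary point, $Au+\nabla V(u)=zu$ for some $z$. For a fixed unit vector $u$, the gradient $\nabla V(u)$ has covariance $hI+t\,uu^T$. The restriction of $\nabla^2V(u)$ to $u^\perp$ is independent of it and distributed as $\sqrt t\,G$. The Hessian on the sphere is therefore $H=A_u-z+\sqrt t\,G$, where $A_u$ is the compression of $A$ to $u^\perp$. The eigenvalues $\beta_i$ of $A_u$ satisfy $a_i\le\beta_i\le a_{i+1}$.

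Split $\nabla V(u)$ into an isotropic Gaussian vector and an independent multiple of $u$. By (1), the left side of (6) is
$$
\int d\omega\int_{|u|=1}du\;e^{\sum_ik_i(a_i^2u_i^2-h)}\,\frac{e^{-|(A-\omega)u|^2/2h}}{(2\pi h)^{n/2}}\;\mathcal I(u,\omega), \tag{7}
$$
where
$$
\mathcal I(u,\omega)=\int\frac{e^{-(z-\omega)^2/2t}}{\sqrt{2\pi t}}\;\mathbb E[\det H\,\mathbf 1_{H>0}]\,dz .
$$
We bound the expectation by $(\mathbb E\det H^2)^{1/2}\,\mathbb P(H>0)^{1/2}$ and treat the factors in turn. Put
$$
R=|\omega|+L,\quad \eta=\alpha R,\quad P_i=(a_i-\omega)^2+\eta^2,\quad m=\sum_i\frac1{a_i+L},\quad \tilde z=z+tm .
$$
Note that (5) does not bound $m$. It will cancel.

*The determinant.* For $a\ge0$ and $|\omega'-\omega|\le\eta$,
$$
a+R\le|a-\omega'|+3R\le\frac4\alpha\,|a-\omega'+\mathrm i\eta| . \tag{8}
$$
By (5) and (8), Lemma 1(a) applies to $Y=A_u-\omega'$ and $x=\omega'-z$. Cramer's rule gives $|\det(A_u-\omega'+\mathrm i\eta)|\le\eta^{-1}|\det(A-\omega'+\mathrm i\eta)|$. Also, by (8),
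$$
\Big|\partial_{\omega'}\log|\det(A-\omega'+\mathrm i\eta)|+m\Big|\le\sum_i\frac{2R}{|a_i-\omega'+\mathrm i\eta|\,(a_i+L)}\le\frac{8\delta R}{\alpha}.
$$
Take $\omega'=\omega\pm\eta$, with the sign of $\tilde z-\omega$. Then
$$
\frac{(\omega'-z)^2-(\omega-z)^2}{2t}-(\omega'-\omega)m=\frac{\eta^2}{2t}-\frac\eta t|\tilde z-\omega| ,
$$
and we obtain
$$
e^{-(z-\omega)^2/2t}(\mathbb E\det H^2)^{1/2}\le C\prod_iP_i^{1/2}\,\exp\Big(\frac{\eta^2}{2t}+8\delta R^2-\frac\eta t|\tilde z-\omega|\Big). \tag{9}
$$

*Positivity.* In the eigenbasis of $A_u$, apply Lemma 1(b) to $Y=\operatorname{diag}(-L,\beta_2+L,\dots,\beta_{n-1}+L)$. Interlacing gives $\operatorname{tr}Y^{-2}\le\delta$ and $\operatorname{tr}Y^{-1}\ge m-3$. Since $\det Y<0$, the matrix $Y+t\operatorname{tr}Y^{-1}+\sqrt t\,G$ has a negative eigenvalue with probability at least $\frac12$.

As $Y\ge A_u-\beta_1-L$, the lowest eigenvalue of $A_u+\sqrt t\,G$ has median at most $\beta_1-tm+L+3t$. This eigenvalue is a $\sqrt{2t}$-Lipschitz function of standard Gaussians, so
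$$
\mathbb P(H>0)\le\exp\big(-(\tilde z-\beta_1-L-3t)_+^2/4t\big). \tag{10}
$$

Let $I=\{i:|a_i-\omega|\ge|\omega|\}$, which contains $1$, and let $\mu(u)=\sum_{i\in I}u_i^2$. Suppose that $\mu(u)\le\frac14$. Then $\omega>0$, and the part $w$ of $u$ outside $I$ is supported where $a_i<2\omega$. The vector $e_1-u_1w/|w|^2$ lies in $u^\perp$, and $u_1^2/|w|^2\le\frac13$. Its Rayleigh quotient gives $\beta_1\le\omega/2$.

In this case (10) yields $\mathbb P(H>0)^{1/2}\le Ce^{-\alpha\omega^2/4t}$ whenever $|\tilde z-\omega|\le\omega/4$. The integral of $e^{-\eta|\tilde z-\omega|/t}$ over the remaining $z$ obeys the same bound, and its integral over all $z$ is at most $2t/\alpha$. When $\mu(u)>\frac14$ we use only this last fact. In both cases
$$
\mathcal I(u,\omega)\le C\prod_iP_i^{1/2}\,\exp\Big(\frac{\eta^2}{2t}+8\delta R^2+\frac{\alpha\omega^2}{t}\big(\mu(u)-\tfrac14\big)\Big). \tag{11}
$$

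*The integral over the sphere.* Insert (11) into (7) and use $|(A-\omega)u|^2=\sum_iP_iu_i^2-\eta^2$. The $u$-integral is that of Lemma 2, with
$$
Q_i=P_i(1-x_i-y_i),\qquad x_i=\frac{2h\alpha\omega^2}{tP_i}\mathbf 1_{i\in I},\qquad y_i=\frac{2hk_ia_i^2}{P_i}.
$$
We have $0\le x_i\le2h\alpha/t\le\frac14$. By (8), $|y_i|\le C_\alpha|k_i|\le\frac14$, $\sum_ix_i\le C_\alpha\delta R^2$, and $h\sum_iQ_i^{-1}\le\frac12$. Since $-\log(1-s)\le s+s^2$ for $|s|\le\frac12$,
$$
\frac12\sum_i\log\frac{P_i}{Q_i}-h\sum_ik_i\le\sum_i(x_i+y_i^2)+h\sum_ik_i\frac{a_i^2-P_i}{P_i}.
$$
Now $|a_i^2-P_i|\le2R(a_i+R)$, so the last fraction is at most $C_\alpha R/(a_i+L)$ in modulus. The right side is thus at most $C_\alpha(\delta R^2+\sum_ik_i^2)$. Altogether, (7) is bounded by
$$
Ce^{C\sum_ik_i^2}\int\exp\Big(-\frac{\alpha\omega^2}{4t}+\Big[\frac{\alpha^2}{2t}+\frac{\alpha^2}{2h}+C_\alpha\delta\Big](|\omega|+L)^2\Big)d\omega .
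$$
The integral converges if $\alpha$ and then $\delta$ are small enough. ∎

The ground state is one of the local minima, and this lets us remove the stiff modes at a known cost. Take $\kappa=1$ and a spectrum $a_1,\dots,a_{n'}$ satisfying (5). Let $1\le n<n'$ with $a_{n+1}>0$, and put
$$
\Delta=M_{n'}-M_n+\frac h2\sum_{i>n}\frac1{a_i},\qquad \rho_n^2=\sum_{i>n}\frac1{a_i^2}.
$$
Replace $a_i$ by $a_i/s$ for $i>n$, where $0<s\le1$. This preserves (5). The resulting minimum $M(s)$ is locally Lipschitz, with $M(1)=M_{n'}$ and $M(0+)=M_n$. For almost every $s$ its derivative is $-\frac1{2s^2}\sum_{i>n}a_iu_i(s)^2$, where $u(s)$ is a minimizer. Therefore
$$
\Delta=-\int_0^1\sum_{i>n}\frac1{2a_i}\Big[\Big(\frac{a_i}s\Big)^2u_i(s)^2-h\Big]ds .
$$
Jensen's inequality in $s$ and Theorem 2 give
$$
\mathbb Ee^{\lambda\Delta}\le Ce^{C\lambda^2\rho_n^2}\qquad\text{for }|\lambda|\le c\,a_{n+1}. \tag{12}
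$$
The choice $\lambda=\pm c/\rho_n$ shows that $\mathbb E|\Delta|\le C\rho_n$. Theorem 2 with $k_i=c\,(a_i\rho_n)^{-2}\mathbf 1_{i>n}$ also gives $\mathbb E\sum_{i>n}u_i(1)^2\le C\rho_n^2$.

For general $a_1$ and $\kappa>0$, apply these bounds to $(a_i-a_1)/\sqrt\kappa$. If that spectrum satisfies (5), then with $\rho_n^2=\sum_{i>n}(a_i-a_1)^{-2}$,
$$
\mathbb E\Big|M_{n'}-M_n+\frac{\kappa h}2\sum_{n<i\le n'}\frac1{a_i-a_1}\Big|\le C\kappa\rho_n,\qquad \mathbb E\sum_{i>n}u_i^2\le C\kappa\rho_n^2 . \tag{13}
$$
Here $u$ is the minimizer in dimension $n'$. Both bounds are trivial for $\kappa=0$.

*Proof of Theorem 1.* Put $\kappa_N=\epsilon N^{1/3}$. By isotropy, $V$ has the same law in the eigenbasis of $W$ and remains independent of $W$. Thus $\min\mathcal H=-N+N^{1/3}M_N(a^N)$, with $M_N$ taken at $\kappa_N$, and
$$
X_N=-2M_N(a^N)-\kappa_NhN^{1/3}+\kappa^2h^2/4+o(1). \tag{14}
$$

We use the optimal local semicircle law [17]. At $z=-2+\mathrm i\eta$, with $\eta$ a fixed multiple of $N^{-2/3}$, it states that $N^{-1}\operatorname{tr}(W-z)^{-1}$ differs from its semicircle value by at most $C/(N\eta)$ in $L^1$, for large $N$. In our variables,
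$$
\limsup_{N\to\infty}\ \mathbb E\Big|\sum_j\frac1{a_j^N-\mathrm i\Lambda}-N^{1/3}+(1-\mathrm i)\sqrt{\Lambda/2}\,\Big|\le\frac C\Lambda,\qquad\Lambda\ge1. \tag{15}
$$
The imaginary part gives $\limsup_N\mathbb E\sum_j((a_j^N)^2+\Lambda^2)^{-1}\le C\Lambda^{-1/2}$. Hence $((a_j^N-\mathrm i)^{-1})_j$, padded with zeros, converges in law in $\ell^2$ to $((a_j-\mathrm i)^{-1})_j$. By Skorokhod's theorem we may assume almost sure convergence, and use one independent $V$ for all $N$.

Condition on the spectra. For every $n_0$, the sum in (5) for the spectrum $(a_i^N-a_1^N)/\sqrt{\kappa_N}$ is at most
$$n_0L^{-2}+\kappa_N\sum_{i>n_0}(a_i^N-a_1^N)^{-2}.$$
One value of $L$ therefore serves for all large $N$ and for every truncation of $a$. So (13) holds with a common constant. Define
$$
\mathcal E_n(a)=M_n(a)+\frac{\kappa h}2\sum_{i\le n}\frac{a_i}{1+a_i^2},
$$
with $\kappa_N$ in place of $\kappa$ when the argument is $a^N$.

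For large $a_i$ we have $(a_i-a_1)^{-1}-a_i/(1+a_i^2)=O(a_i^{-2})$. By (13), $\mathcal E_n(a)$ is Cauchy in $L^1$, with a limit $\mathcal E$. By (13) again, $\mathcal E_N(a^N)-\mathcal E_n(a^N)\to0$ in $L^1$ as $N\to\infty$ and then $n\to\infty$. For fixed $n$ we have $\mathcal E_n(a^N)\to\mathcal E_n(a)$. Hence $\mathcal E_N(a^N)\to\mathcal E$ in probability.

It remains to compare this subtraction with the one in (14). Put
$$
T_N=\sum_i\frac{a_i^N}{1+(a_i^N)^2}-N^{1/3},\qquad
T^\Lambda(a)=\sum_i\Big[\frac{a_i}{1+a_i^2}-\frac{a_i}{\Lambda^2+a_i^2}\Big]-\sqrt{\Lambda/2}.
$$
Then $T^\Lambda(a^N)\to T^\Lambda(a)$, and the real part of (15) gives $\limsup_N\mathbb E|T_N-T^\Lambda(a^N)|\le C/\Lambda$. By Fatou's lemma, $T^\Lambda(a)$ is Cauchy in probability as $\Lambda\to\infty$. Its limit $T$ is also the limit of $T_N$. Now (14) gives $X_N\to-2\mathcal E+\kappa hT+\kappa^2h^2/4$, which is (4).

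Finally, consider the ground state $u$. The second bound in (13) prevents mass from escaping to large indices. With $n=1$ it also settles the case $\kappa=0$.

For $\kappa>0$, fix $i$ and a degree $p$ with $c_p>0$. As a function of the single coupling $J_{i\dots i}$ of that degree, $\mathcal E_N(a^N)$ is concave and uniformly Lipschitz, with supergradient $\sqrt{\kappa_Nc_p}\,u_i^p$. Every subsequence has a further subsequence along which $\mathcal E_N(a^N)\to\mathcal E$ almost surely. By Fubini's theorem and concavity, the supergradients then converge almost surely to $\partial\mathcal E/\partial J_{i\dots i}$. Thus each $|u_i|$ converges in probability, and the tail bound upgrades this to convergence in $\ell^2$. ∎

We now turn to the shape of the limit, where the function (2) reappears. Since the law of $X$ does not depend on the ensemble, let $W$ be GOE. Then $\mathcal H$ is isotropic with covariance $N\nu(x\cdot x'/N)$, where $\nu(q)=q^2/2+\epsilon\xi(q)$. Write $\nu,\nu',\nu''$ for the values at $q=1$, and set
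$$
B=\frac{\nu''-\nu'}{\nu''+\nu'},\qquad d=\frac{\kappa(t-h)}2,\qquad b=\kappa(h-2v)=\kappa\sum_p(p-2)c_p .
$$
To each local minimum $x$ attach its rescaled energy and radial derivative:
$$
X(x)=-2N^{-1/3}\big(\mathcal H(x)+N\sqrt{\nu'}\big),\qquad x\cdot\nabla\mathcal H(x)=-N\sqrt{\nu''}\,\big(2+N^{-2/3}\zeta(x)\big).
$$
The relation between minima and the extreme GOE eigenvalue [3–5] reads
$$
\mathbb E\sum_{x\in\mathcal M}F(\zeta(x))=2\sqrt{1-B}\,\Big(\frac{1+B}{1-B}\Big)^{N/2}\,\mathbb E\big[F(-a_1^N)\,e^{-NB\lambda_1^2/4}\big]. \tag{16}
$$

In the Kac–Rice integrand, the energy given $\zeta$ is Gaussian and independent of the Hessian. Its mean is $-N\sqrt{\nu'(1-B^2)}\,(1+\frac12N^{-2/3}\zeta)$ and its variance is $N[\nu-\nu'(1-B)/2]$. Since $BN^{1/3}\to d$, the conditional mean and variance of $X(x)$ tend to $\zeta-d^2$ and $2(d-b)$. The weight in (16) tends to $2e^{d^3/3-d\zeta}$. For fixed real $\theta,\lambda$ we obtain
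$$
\lim_{N\to\infty}\mathbb E\sum_{x\in\mathcal M}e^{\theta X(x)-\lambda\zeta(x)}=2e^{d^3/3-\theta d^2+\theta^2(d-b)}\,\psi(\theta-d-\lambda), \tag{17}
$$
locally uniformly in $\kappa\ge0$.

To justify the limit, note that the integrand is at most $Ce^{C|\zeta|+C\zeta^2N^{-2/3}}$. It is uniformly integrable, because $\mathbb P(|a_1^N|>s)$ is at most $Ce^{-s^{3/2}/C}$ for $s\le N^{2/3}$ [18], and at most $Ce^{-s^2N^{-1/3}/C}$ for larger $s$ by Gaussian concentration.

At $\lambda=0$ the right side of (17) equals $e^{\theta^3/3-b\theta^2}\mathcal N(\theta-d)$. In particular the mean number of minima tends to $\mathcal N(-d)$, so our window has the same scaling function as that of [4]. Below we use the known tails $\log(1-F_1(x))=-\frac23x^{3/2}+O(\log x)$ and $\log F_1(-x)\sim-x^3/24$ [19].

**Theorem 3.** *For fixed $\xi$ and $\kappa\ge0$, as $x\to\infty$,*
$$
\log\mathbb P(X\ge x)=-\tfrac23x^{3/2}-bx+o(x).
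$$
*If $\sum_p(p-2)c_p\ne0$, the laws for different $\kappa$ are therefore not related by a shift and a positive rescaling, and none with $\kappa>0$ is of Tracy–Widom type.*

*Proof.* By (17) and Fatou's lemma, $\log\mathbb Ee^{\theta X}\le\theta^3/3-b\theta^2+O(\log\theta)$ as $\theta\to\infty$. Markov's inequality with $\theta=\sqrt x$ gives the upper bound.

For the lower bound we may assume $\kappa>0$, absorb it into $\xi$, and take $\epsilon=N^{-1/3}$. Let $X_N^s$ be $X_N$ computed with $a_1^N$ replaced by $-s$. Both variables are nonincreasing in the eigenvalues. The density of the ordered GOE eigenvalues is log-supermodular, since $\partial_i\partial_j\log|\lambda_i-\lambda_j|>0$. The FKG inequality [20] gives
$$
\mathbb P(X_N\ge x)\ge\mathbb P(a_1^N\le-s)\,\mathbb P(X_N^s\ge x). \tag{18}
$$

Fix $\tau>0$ and put $g_i=a_i^N+s$ for $i\ge2$. As $N\to\infty$ and then $s\to\infty$, with probability tending to one,
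$$
g_2\ge s/2,\qquad\sum_{i\ge2}g_i^{-2}\le s^{-1/2},\qquad\sum_{i\ge2}g_i^{-1}\ge N^{1/3}-(1+\tau)\sqrt s .
$$
Indeed, the asymptotic density $\sqrt a/\pi$ of the Airy points gives
$$
\sum_{i\ge2}\frac1{(a_i+s)^2}\sim\frac1{2\sqrt s},\qquad\sum_{i\ge2}\Big[\frac1{a_i+s}-\frac{a_i}{a_i^2+s^2}\Big]\sim\sqrt{s/2}-\sqrt s,
$$
and we combine these with the $\ell^2$ convergence above and with (15) at $\Lambda=s$.

On this event the spectrum $(0,g_2,\dots,g_N)$ satisfies (5) with $L$ independent of $s$. Take $n=1$ in the definition of $\Delta$. Then (14) yields
$$
X_N^s\ge s-2V(e_1)-h(1+\tau)\sqrt s-2\Delta .
$$
By (12) with $\lambda=s^{3/4}$, we have $\mathbb P(\Delta\ge\tau\sqrt s)\le Ce^{Cs-\tau s^{5/4}}$. This is negligible compared with $\mathbb P(-V(e_1)\ge2v\sqrt s)=e^{-2vs+o(s)}$. For $x=s+[4v-h-\tau(h+2)]\sqrt s$, (18) therefore gives
$$
\log\mathbb P(X\ge x)\ge-\tfrac23s^{3/2}-2vs+o(s)=-\tfrac23x^{3/2}-[b+\tau(h+2)]x+o(x).
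$$
Let $\tau\to0$. For the last assertion, the leading term fixes the scale, and a shift changes the expansion only by $o(x)$. ∎

One might expect more disorder to broaden the distribution. For the cubic perturbation the opposite eventually happens.

**Theorem 4.** *Let $\xi(q)=q^3$. There is an absolute constant $C$ such that for all $\kappa\ge1$ and $x\ge0$,*
$$
\mathbb P\big(X>-\tfrac34\kappa^2+x\big)\le2e^{-3\kappa x/2},\qquad\big|\mathbb EX+\tfrac34\kappa^2\big|\le C\kappa^{1/2},\qquad\operatorname{Var}X\le C\kappa^{-1/2}.
$$

*Proof.* Keep $W$ and $V$ fixed, and let $\epsilon=sN^{-1/3}$ with $s\in[0,\kappa]$. At strength $s$ we have $b=s$ and $d=3s/2$. Put $Z_N(s)=\frac32s\,(X_N+\frac34s^2)$, and let $\zeta^*$ be the value of $\zeta$ at the ground state. Taking $\theta=d$ in (17) gives, uniformly in $s$,
$$
\mathbb Ee^{Z_N(s)-\lambda\zeta^*}\le2\psi(-\lambda)+o(1). \tag{19}
$$
The case $\lambda=0$ proves the first claim. It also shows that $f(s)=-\mathbb EZ_N(s)\ge-\log2-o(1)$.

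By homogeneity, the cubic part of $\mathcal H$ equals $x\cdot\nabla\mathcal H-2\mathcal H$. Hence, for almost every $s$, the derivative $\partial_s(s\min\mathcal H)$ equals $\frac12x\cdot\nabla\mathcal H$ at the ground state. It follows that
$$
\partial_s(sX_N)=\sqrt{\nu''}\,\zeta^*+2N^{2/3}\Big[\sqrt{1+6\epsilon}-\partial_\epsilon\big(\epsilon\sqrt{1+3\epsilon}\big)\Big]=\sqrt{\nu''}\,\zeta^*-\tfrac94s^2+o(1).
$$
Thus $f(0)=0$ and $f'=-\frac32\sqrt{\nu''}\,\mathbb E\zeta^*+o(1)$.

The left tail of $F_1$ gives $\log[2\psi(-\kappa)]\le C\kappa^{3/2}$. Jensen's inequality in (19) with $\lambda=\kappa$ then yields $-\kappa\,\mathbb E\zeta^*\le f+C\kappa^{3/2}$. For large $N$, after increasing $C$,
$$
f'\le\frac2\kappa\big(f+C\kappa^{3/2}\big)\quad\text{on }[0,\kappa].
$$
Gronwall's inequality gives $f(\kappa)\le C\kappa^{3/2}$.

Finally, $Z=Z_N(\kappa)$ is a convex Lipschitz function of independent Gaussians. For such functions, Chen [21] proved that $\theta\mapsto\theta^{-1}\log\mathbb Ee^{\theta Z}$ is convex. Comparing its slope at zero with its chord on $[0,1]$ gives
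$$
\tfrac12\operatorname{Var}Z\le\log\mathbb Ee^{Z}-\mathbb EZ\le C\kappa^{3/2}.
$$
So $X_N$ is bounded in $L^2$. Its mean converges to that of $X$, and the variance bound passes to the limit by Fatou's lemma. ∎

In conclusion, a dimension-free count of local minima is enough to determine the limit law of the ground state energy of (3) throughout the window $\epsilon=O(N^{-1/3})$. The law is the same for the GOE and Wigner matrices considered. It starts from the Tracy–Widom distribution and leaves it as soon as a $p$-spin term with $p\ge3$ has critical strength. We have not found a closed form for this law, nor identified its rescaled limit as $\kappa\to\infty$. In particular, the exponential tail bound in Theorem 4 is not a Gumbel limit theorem. For $p\ge4$ it is natural to conjecture that the large-$\kappa$ limit of (4), centred and rescaled, describes the ground state fluctuations in the fully replica symmetry broken phase at fixed small $\epsilon$.

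---

[1] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.

[2] Y. V. Fyodorov, Phys. Rev. Lett. **92**, 240601 (2004).

[3] A. Auffinger, G. Ben Arous and J. Černý, Commun. Pure Appl. Math. **66**, 165 (2013); A. Auffinger and G. Ben Arous, Ann. Probab. **41**, 4214 (2013).

[4] Y. V. Fyodorov and C. Nadal, Phys. Rev. Lett. **109**, 167203 (2012); arXiv:1207.6790.

[5] Y. V. Fyodorov, Markov Process. Relat. Fields **21**, 483 (2015); arXiv:1307.2379.

[6] C. A. Tracy and H. Widom, Commun. Math. Phys. **177**, 727 (1996).

[7] E. Subag and O. Zeitouni, Probab. Theory Relat. Fields **168**, 773 (2017).

[8] W.-K. Chen and A. Sen, Commun. Math. Phys. **350**, 129 (2017).

[9] Y. V. Fyodorov and P. Le Doussal, J. Stat. Phys. **154**, 466 (2014).

[10] P. Kivimae, arXiv:1908.07512; B. Landon and P. Sosoe, arXiv:2009.12514.

[11] J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu, J. Stat. Phys. **183**, 31 (2021).

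[12] J. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011); P. Bourgade, L. Erdős and H.-T. Yau, Commun. Math. Phys. **332**, 261 (2014).

[13] B. Virág, *Operator limits of random matrices*, Proc. ICM Seoul (2014), Vol. IV.

[14] G. Ben Arous, P. Bourgade and B. McKenna, arXiv:2105.05051.

[15] D. Belius, J. Černý, S. Nakajima and M. A. Schmidt, J. Stat. Phys. **186**, 12 (2022); H. Xu and Q. Zeng, arXiv:2210.15254.

[16] E. Brézin and S. Hikami, Commun. Math. Phys. **223**, 363 (2001); P. Desrosiers, Nucl. Phys. B **817**, 224 (2009).

[17] For GOE, P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. **390**, 1017 (2022). For Wigner matrices, F. Götze, A. Naumov, A. Tikhomirov and D. Timushev, Bernoulli **24**, 2358 (2018).

[18] M. Ledoux and B. Rider, Electron. J. Probab. **15**, 1319 (2010).

[19] J. Baik, R. Buckingham and J. DiFranco, Commun. Math. Phys. **280**, 463 (2008).

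[20] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[21] W.-K. Chen, arXiv:2311.08351.
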